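# Soft Decisions Can Keep the EM/MPM Algorithm from Converging: Limit Cycles and Boolean Computation at Strong Spatial Interaction

Claude

*Autonomous unpublished manuscript*

The EM/MPM segmentation algorithm is analyzed with a large number of Gibbs sweeps per stage, but it is run with about three. We ask whether its estimates must settle down when the number of sweeps is fixed and the image is large enough to make sampling noise negligible. They need not. With three raster sweeps per stage and spatial interaction parameter $\beta\ge12$, we construct two-class images and initial parameters for which a variance estimate alternates between two separated intervals. This occurs from every initial label field and, with high probability, lasts for a number of stages exponential in the image size. For sufficiently large $\beta$, the same holds for every fixed number $T\ge2$ of sweeps and every weighted average of them other than the last sweep alone. With more classes, and again at large $\beta$, the algorithm simulates Boolean circuits despite its own noise, and predicting its output is PSPACE-hard. The images are artificial, and the value $\beta=2.4$ used by Comer and Delp is not covered.

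## 1 INTRODUCTION

This paper concerns the segmentation of an image into classes whose means and variances are unknown. For known parameters, the expected number of misclassified pixels is minimized by the maximizer of the posterior marginals (MPM), which can be approximated with a Gibbs sampler [2]. The EM/MPM algorithm [1, 3] estimates the parameters as well. Each stage runs the sampler for $T$ sweeps and inserts the observed label frequencies into the expectation-maximization (EM) update. Using frequencies, rather than a single segmentation, is called a soft decision.

The algorithm is a form of Monte Carlo EM [4]. Comer and Delp [1] analyze it for sufficiently long stages, but their experiments use $T=3$. The general theory also leaves this regime open. It requires a large simulation size [5], a growing one [6], or a decreasing step size [7, 8]. A fixed simulation size is known to leave persistent sampling error [9]. Here, however, each update averages over the whole image, so one might expect that on a large image only small fluctuations about an EM fixed point remain.

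The work of Neal and Hinton [10] supports this expectation. They describe EM as coordinate ascent on a functional of the parameters and of a distribution for the hidden variables. A Gibbs sweep applied to that distribution cannot decrease the functional, however slowly the sampler mixes. A soft decision departs from coordinate ascent in one respect: the parameters are fitted to the *average* of the sweeps, while the sampler continues from the *last* one. We ask whether this difference matters.

We prove two results, both for large spatial interaction and specially constructed images and initial parameters. First, the difference can sustain an oscillation whose amplitude does not decrease as the image grows. Two classes suffice, as does any positive weight on a sweep other than the last. Second, with more classes the oscillation can serve as the clock of a Boolean network whose state is stored in the variance estimates.

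We know of no earlier example of either behavior for this algorithm. Roche et al. [11] discuss numerical instability in deterministic EM-like segmentation schemes and recommend asynchronous updating. Our sampler is already asynchronous and leaves the exact posterior invariant. Delay is a known cause of oscillation in symmetric neural networks [12]. In our construction the delay must be produced by the sampler itself. Roughgarden and Wang [13] proved PSPACE-completeness for the $k$-means method, which is deterministic and terminates. We protect the computation against noise by averaging over copies, an idea due to von Neumann [14].

Sections 2 and 3 describe the models and the algorithm. Section 4 states the results, and Section 5 works out the case of three sweeps. The proofs are in the appendices.

## 2 IMAGE MODELS

We use the models of [1] with zero class costs. Each pixel $s$ of a rectangular lattice has a label $x_s\in\{0,\dots,L-1\}$ and a real gray level $y_s$. The prior charges $\beta$ for each horizontally or vertically adjacent pair $r\sim s$ with different labels. Given the labels, the gray levels are independent Gaussian variables. With $\theta=(\mu_k,\sigma_k^2)_{k<L}$, the posterior is

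$$p(\mathbf x\mid\mathbf y,\theta)\propto\exp\Big(-\sum_s\Big[\frac{(y_s-\mu_{x_s})^2}{2\sigma_{x_s}^2}+\log\sigma_{x_s}\Big]-\beta\sum_{r\sim s}\mathbf 1\{x_r\ne x_s\}\Big).\tag{1}$$

A *tile* is a square image. An *image of $R$ tiles* is any rectangular array of $R$ copies of one tile.

## 3 EM/MPM WITH A FIXED NUMBER OF SWEEPS

A *sweep* visits the rows from top to bottom, each from left to right, and resamples each label from its conditional distribution under (1). Fix $T$ and nonnegative weights $w_1,\dots,w_T$ with sum 1. Given $\theta(0)$ and an initial label field, stage $p=1,2,\dots$ has two steps.

1. Continuing from the current label field, perform $T$ sweeps with parameter $\theta(p-1)$. If $X(p,t)$ is the field after sweep $t$, set
$$v_{k,s}(p)=\sum_{t=1}^Tw_t\,\mathbf 1\{X_s(p,t)=k\}.$$
2. Compute $\theta(p)$ from
$$\mu_k(p)=\frac{\sum_sv_{k,s}(p)\,y_s}{\sum_sv_{k,s}(p)},\qquad\sigma_k^2(p)=\frac{\sum_sv_{k,s}(p)\,(y_s-\mu_k(p))^2}{\sum_sv_{k,s}(p)}.\tag{2}$$

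As in [1], the labels are initialized only once. Equal weights give the algorithm of [1], and other weights allow, for example, a burn-in period. The choice $w_T=1$ is a hard decision. On the events considered below, all denominators and variances in (2) are positive.

## 4 CONVERGENCE ANALYSIS

For $T\ge2$ and $w_T<1$, define

$$\kappa=\frac{1-w_T}{10},\qquad K=\Big\lceil\frac{T+7}{\kappa}\Big\rceil,\qquad\beta_0=\frac2\kappa\log\frac{10TK}{\kappa^2}.\tag{3}$$

For equal weights, $\beta_0=O(\log T)$. The constant has not been optimized, and $\beta_0$ is about 415 for $T=3$.

### 4.1 Oscillation of the Parameter Estimates

**Theorem 1** *Let $L=2$, and assume one of the following:*

*(a) $T\ge2$, $w_T<1$ and $\beta\ge\beta_0$;*

*(b) $T=3$, the weights are equal, and $\beta\ge12$.*

*There are a tile, an initial estimate $\theta(0)$, and positive constants $q$ and $V_0<V_1$ with the following property. For all $R,P\ge1$, on an image of $R$ tiles and from every initial label field, with probability at least $1-Pqe^{-R/q}$:*

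1. *For $1\le p\le P$, we have $\sigma_1^2(p)\ge V_1$ when $p$ is odd and $\sigma_1^2(p)\le V_0$ when $p$ is even.*
2. *For $2\le p\le P$, there are at least $R/2$ pixels $s$ at which the label maximizing $v_{k,s}(p)$ has posterior probability below $1/100$ under $\theta(p-1)$.*

The gap $V_1-V_0$ and the fraction of pixels in part 2 are small, but neither depends on $R$. Enlarging the image therefore does not damp the oscillation, and its guaranteed lifetime grows exponentially.

### 4.2 Simulation of Boolean Networks

A *network* is a map $F:\{\pm1\}^m\to\{\pm1\}^m$ of the form

$$F_i(\omega)=\operatorname{sign}\Big(e_i+\sum_{l\in I_i}\omega_l\Big),\qquad(|I_i|,e_i)\in\{(1,0),(2,1),(2,-1)\},$$

in which each index $l$ belongs to $d_l\le2$ of the sets $I_i$. The three cases are the copy, OR and AND gates.

**Theorem 2** *Fix $T\ge2$, weights with $w_T<1$, and $\beta\ge\beta_0$. For every network $F$ and every $\omega\in\{\pm1\}^m$, there are a tile, an initial estimate with $L=2m+2$ classes, and a number $q$ such that the following holds. On an image of $R$ tiles and from every initial label field, with probability at least $1-Pqe^{-R/q}$,*

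$$\operatorname{sign}\big(\sigma^2_{j(i,p)}(p)-V(i,p)\big)=\big(F^{p-1}(\omega)\big)_i\qquad(1\le i\le m,\ 1\le p\le P).$$

*The classes $j(i,p)$ and thresholds $V(i,p)$ depend on $p$ only through its parity. The tile size and $q$ are polynomial in $m$.*

The value of $\beta$ does not depend on the network. Individual pixels keep making errors at a positive rate, and the averages in (2) correct them.

**Corollary** *Fix $T$, rational weights and a rational $\beta$ as in Theorem 2. Suppose we are given a rational image, $L$, the initialization, a class $j$, a threshold $V$, and $P$ in binary. It is PSPACE-hard to distinguish $\Pr(\sigma_j^2(P)>V)\ge2/3$ from $\Pr(\sigma_j^2(P)>V)\le1/3$.*

### 4.3 Reduction to Spin Systems

Both theorems are proved by making the algorithm imitate a deterministic system. A *spin system* is a set of $n$ lattice sites carrying spins $\xi_s=\pm1$. Each site has a channel $j(s)\in\{1,\dots,L-1\}$, a sensitivity $c_s$, and a bias $b_s\in[-1,1]$. Spin $+1$ will represent label $j(s)$, and spin $-1$ will represent label 0.

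Sensitivities in channel 1 take two values $c_-<c_+$ in $[0.9,2.5]$. All other sensitivities equal 1. Channel $j$ has a gain $g_j>0$ and a variable field $h_j$, and we put $G_j=g_j\sum_{j(s)=j}c_s$. The local field at $s$ is

$$H_s=b_s+c_sh_{j(s)}+\sum_{r\sim s}J_{rs}\xi_r,\tag{4}$$

where the sum is over sites of the system, $J_{rs}=1$ within a channel, and $J_{rs}=1/2$ between channels.

A stage consists of $T$ raster sweeps of the rule $\xi_s\leftarrow\operatorname{sign}H_s$, followed by

$$h_j\leftarrow g_j\sum_{j(s)=j}c_s\bar\xi_s,\qquad\bar\xi_s=\sum_tw_t\,\xi_s(t),\tag{5}$$

where $\xi(t)$ is the configuration after sweep $t$. A *run* begins at stage 2 with all spins $-1$ and with $|h_j(2)|\le G_j$. Here $h(p)$ denotes the fields used in stage $p$. The run is *$(\delta,\lambda)$-robust* if the following hold for every $p\ge2$.

- **(R1)** When stage $p$ is started from any configuration, every local field evaluated keeps its sign, and has modulus at least $\lambda$, if each $h_j(p)$ is changed by at most $\delta$.
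- **(R2)** If the configuration at the start of stage $p$ is replaced by any other, while $h(p)$ and $h(p+1)$ are retained, the spins after each sweep of stage $p+1$ are unchanged.

Given the fields, the connected components of the system evolve independently.

**Lemma** *Consider a $(\delta,\lambda)$-robust run with $\lambda>0$ and $0<\delta\le1/10$. Suppose that each component has at most $n_0$ sites, that $1/10\le G_j\le G$ for all $j$, and that*

$$4GTn_0e^{-\beta\lambda}<\delta.\tag{6}$$

*There are a tile containing the system, an initial estimate $\theta(0)$, a number $q$, and increasing affine functions $\hat h_j$ of $\sigma_j^2$ with the following property. On an image of $R$ tiles and from every initial label field, with probability at least $1-Pqe^{-R/q}$,*

$$|\hat h_j(\theta(p))-h_j(p+1)|\le\delta\qquad\text{for all }j\text{ and }1\le p\le P,\tag{7}$$

*and in each stage $2\le p\le P$ at least half the copies of each component agree with the run after every sweep. For fixed $T,\beta,\delta,\lambda,G,n_0,c_\pm$, the tile size and $q$ are polynomial in $n$.*

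The role of soft decisions is visible in this system. Consider the Hopfield-type function [15]

$$\sum_{r\sim s}J_{rs}\xi_r\xi_s+\sum_s(b_s+c_sh_{j(s)})\xi_s-\sum_j\frac{h_j^2}{2g_j}.$$

Every spin flip in a robust run increases it. If $w_T=1$, then (5) maximizes it over $h$, so the run eventually becomes constant. This is the counterpart of the ascent property in [10]. If $w_T<1$, the update (5) can decrease it.

## 5 AN EXAMPLE WITH THREE SWEEPS

Let $T=3$ with equal weights. In (row, column) coordinates, take the path of 45 sites

$$(1,3),\ (1,2),\ (1,1),\ (2,1),\ (3,1),\ \dots,\ (43,1).$$

All sites are in channel 1 and have zero bias. The two ends have sensitivity $5/2$, and the others have sensitivity 1.

Suppose the field is within $0.1$ of $\varepsilon\in\{\pm1\}$. An end then always takes the value $\varepsilon$, and an interior site takes it exactly when a neighbor has it. Every local field has modulus at least $0.9$. From any configuration, $(1,3)$ equals $\varepsilon$ after one sweep, $(1,2)$ after two, and the whole path after three.

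If the path starts at $-\varepsilon$, the ends flip in sweep 1 and their neighbors flip in sweep 2. The other 41 sites flip in sweep 3. Thus

$$\sum_sc_s\bar\xi_s=\Big(5+\frac23-\frac{41}3\Big)\varepsilon=-8\varepsilon .$$

The path ends the stage in agreement with the field, but its average opposes the field.

With $g_1=1/8$ and $h_1(2)=1$, we obtain a $(0.1,0.9)$-robust run with $h_1(p)=(-1)^p$. Here $G_1=6$ and $n_0=45$. Condition (6) reads $3240\,e^{-0.9\beta}<0.1$, which holds for $\beta\ge12$.

In the corresponding image, the gray levels of the path lie in the tails of class 1. A large variance draws the path into that class, but too late to count for much in (2), so the variance estimate falls. The path then leaves the class, again late in the stage, and the estimate rises.

## 6 CONCLUSION

Averaging a fixed number of sweeps can remove the ascent property of EM. At large $\beta$, the resulting dynamics include persistent oscillations and arbitrary Boolean computations. A convergence theorem for fixed $T$ with soft decisions must therefore restrict the interaction, the image or the initial parameters, even in the limit of large images.

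Our examples use designed initial parameters and gray levels that are not restricted to eight bits. They do not show that oscillation is common in natural imagery. Whether it can occur with $T=3$ and $\beta=2.4$ remains open.

## APPENDIX A: Proof of the Lemma

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the quantities fixed in the lemma. Let $Z=\max(n,Z_0)$, where $Z_0$ is a sufficiently large integer constant. Let $n_j$ be the number of sites in channel $j$. Then $g_j=\Theta(1/n_j)$ and $L-1\le Z$.

**Step 1: the tile.** Put $a_\pm=\sqrt{c_\pm}$, and define reference means and standard deviations by

$$(\mu_0^\circ,\sigma_0^\circ)=(0,1),\qquad(\mu_1^\circ,\sigma_1^\circ)=\Big(\frac{2a_+a_-Z}{a_++a_-},\frac{a_+-a_-}{a_++a_-}\Big),$$

$$(\mu_j^\circ,\sigma_j^\circ)=(-Z-j/Z,\ Z^{-3})\qquad(j\ge2).$$

Note that $\mu_1^\circ\ge0.9Z$ and $\sigma_1^\circ\le1/4$. The *score* of $y$ in class $k$ is $z_k(y)=(y-\mu_k^\circ)/\sigma_k^\circ$. The reference log-density ratio of class $k$ to class 0 is

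$$\Lambda_k(y)=\tfrac12\big(y^2-z_k(y)^2\big)-\log\sigma_k^\circ.$$

Each site $s$ becomes an *active* pixel. Writing $j=j(s)$, we choose its gray level so that

$$\Lambda_j(y_s)=\beta\Big(b_s+c_sh_j(2)+4-\sum_{r\sim s}J_{rs}\Big),\qquad z_j(y_s)^2=c_sZ^2+O(Z).\tag{8}$$

This is possible because the prescribed value of $\Lambda_j$ is $O(1)$. For $j=1$, we have $z_1(a_\pm Z)=\pm a_\pm Z$. At these two points the quadratic $\Lambda_1$ is $O(1)$, its slope has modulus $\Theta(Z)$, and its second derivative is $O(1)$. Hence there is a solution $y_s=\sqrt{c_s}Z+O(1/Z)$. For $j\ge2$, we have $\Lambda_j=(Z^2-z_j^2)/2+O(Z)$ when $|z_j|\le2Z$, so there is a solution with $z_j=Z+O(1)$.

For each $j\ge1$, add $A_j$ *anchor* pixels and $B_j$ *starter* pixels, where

$$A_j=10\Big\lceil\frac{Z^4}{40\beta g_j}\Big\rceil=\Theta(n_jZ^4),\qquad B_j=\Big\lfloor\frac{8\beta(G_j+h_j(2))A_j}{3Z^2}\Big\rfloor=O(n_jZ^2).$$

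Nine tenths of the anchors have class-$j$ score $-1/3$ and the rest have score 3, so their scores have mean 0 and variance 1. The starters have score $-1/2$.

Complete a square tile of side $Z^5$ with *background* pixels, divided as evenly as possible between gray levels $1$ and $-1$. Place the components away from each other and from the tile boundary, so that all their outside neighbors are background pixels.

In stages $p\ge2$, the *allowed* labels are 0 for background pixels, $j$ for anchors and starters of class $j$, and 0 or $j(s)$ for an active pixel $s$. Other labels are *forbidden*. For a parameter $\theta$, write

$$\alpha_k=\frac{\mu_k-\mu_k^\circ}{\sigma_k^\circ},\qquad\tau_k=\frac{\sigma_k^2}{(\sigma_k^\circ)^2}-1,\qquad\hat h_j(\theta)=h_j(2)+\frac{Z^2\tau_j}{2\beta}.$$

**Step 2: the parameter update.** Suppose that in a stage $p\ge2$ at most a fraction $Z^{-20}$ of the tiles receive a forbidden label. Every score is $O(Z^4)$. These labels therefore change the per-tile sums of $1$, $z$ and $z^2$ in any class by $O(Z^{-20}Z^{10}Z^8)=O(Z^{-2})$.

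For a site $s$ of channel $j$, let $\bar v_s$ be the average of $v_{j,s}$ over its copies, and put $z_s=z_j(y_s)$. Up to the error just found, the three sums for class $j$ are

$$A_j+B_j+\sum\bar v_s,\qquad-\frac{B_j}2+\sum\bar v_sz_s,\qquad A_j+\frac{B_j}4+\sum\bar v_sz_s^2 .$$

By (2) and (8), the new parameter has $\alpha_j=O(Z^{-2})$ and

$$\tau_j=\frac{Z^2\sum c_s\bar v_s-3B_j/4}{A_j}+O(Z^{-3}).$$

Substituting $A_j$ and $B_j$ gives

$$\hat h_j=g_j\sum_{j(s)=j}c_s(2\bar v_s-1)+O(1/Z).\tag{9}$$

Class 0 contains $\Theta(Z^{10})$ background pixels per tile and at most $Z$ active pixels, whose gray levels are $O(Z)$. Thus, for a constant $C$,

$$|\alpha_j|,|\tau_j|\le CZ^{-2}\quad(j\ge1),\qquad|\alpha_0|,|\tau_0|\le Z^{-3}.\tag{10}$$

We call a parameter satisfying (10) *admissible*.

**Step 3: the sampler.** Replacing the reference parameter by an admissible one changes the log-density of class $k$ at score $z$ by

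$$\frac{z^2}2-\frac{(z-\alpha_k)^2}{2(1+\tau_k)}-\frac{\log(1+\tau_k)}2=\frac{z^2\tau_k}2+O\Big(\frac{1+|z|}{Z^2}+\frac{z^2}{Z^4}\Big).\tag{11}$$

If a label $k\ge1$ is forbidden at a pixel, then $|z_k|\ge\max(Z,2|y|)$ there. For $k=1$ this follows from $y\le1$. For $k\ge2$ it follows from $|y-\mu_k^\circ|\ge1/(2Z)$. Hence $\Lambda_k\le-3z_k^2/8+O(\log Z)$. If label 0 is forbidden, the pixel is an anchor or starter of some class $j$, and $\Lambda_j\ge0.4Z^2-O(Z)$.

By (11), in both cases another label has density at least $e^{Z^2/4}$ times that of the forbidden label. Whatever the neighboring labels are, an update therefore satisfies

$$\Pr(\text{forbidden label})\le Le^{4\beta-Z^2/4}\le e^{-Z}.\tag{12}$$

Now let $s$ be an active pixel whose neighbors have allowed labels. The number of neighbors labeled $j(s)$, minus the number labeled 0, equals

$$\sum_{r\sim s}J_{rs}\xi_r-\Big(4-\sum_{r\sim s}J_{rs}\Big).$$

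Equations (8) and (11) then give the conditional log-odds

$$\log\frac{\Pr(X_s=j(s)\mid\text{other labels})}{\Pr(X_s=0\mid\text{other labels})}=\beta H_s+O(1/Z),\tag{13}$$

where $H_s$ is (4) evaluated at the fields $\hat h(\theta)$. The error term does not depend on the neighboring labels.

**Step 4: the first stage.** In $\theta(0)$, give class 0 its reference parameters. Give class $j\ge1$ mean $\mu_j^\circ+\frac43\sigma_j^\circ$ and standard deviation $7\sigma_j^\circ/(4|\mu_j^\circ|)$. Its log-density ratio to class 0 is

$$\frac{y^2}2-\frac{(\mu_j^\circ)^2}2\Big[\frac47\Big(z_j-\frac43\Big)\Big]^2+O(\log Z).$$

The bracket has modulus $20/21$ at anchors of class $j$ and $22/21$ at its starters. At both, $y^2=(\mu_j^\circ)^2+O(Z)$. At all other pixels the bracket has modulus $\Omega(Z)$. The ratio is therefore $\Omega(Z^2)$ at anchors of class $j$ and $-\Omega(Z^2)$ elsewhere.

For stage 1, declare the only allowed label to be an anchor's own class, and 0 at every other pixel. Then (12) holds in this stage too, for every initial label field.

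Suppose at most a fraction $Z^{-20}$ of the tiles receive a forbidden label. The calculation of Step 2 gives $\alpha_j,\tau_j=O(Z^{-6})$ for $j\ge1$. Class 0 now also contains $O(Z^3)$ starters per tile, so $\alpha_0,\tau_0=O(Z^{-5})$. Thus $\theta(1)$ is admissible and satisfies (7).

**Step 5: control of the noise.** By (6), there are constants $\rho>e^{-\beta\lambda}$ and $\nu>0$ with

$$2Tn_0\rho+3\nu\le\frac\delta{2G}.$$

Generate each update from an independent uniform variable $U$ by inverting the distribution function. List the forbidden labels first, followed by the allowed labels in increasing order of probability. Call the update a *fault* if $U\le e^{-Z}$, and a *slip* if the pixel is active and $U\le\rho$.

Whenever (12) applies, an update that is not a fault gives an allowed label. Whenever (13) applies with $|H_s|\ge\lambda$, an update that is not a slip gives the spin $\operatorname{sign}H_s$, since $e^{-\beta\lambda+O(1/Z)}+e^{-Z}\le\rho$.

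A copy of a component is *clean at stage $p$* if it has no slip in stages $p-1,p$ and its tile has no fault in stages $p-2,p-1,p$. Stages before the first are ignored. The probability of not being clean is at most

$$2Tn_0\rho+3TZ^{10}e^{-Z}\le\frac\delta{2G}-2\nu.$$

Let $\mathcal E_p$ be the event that both of the following hold:

- At most a fraction $Z^{-20}$ of the tiles have a fault in stage $p$.
- For each component, at most a fraction $\delta/(2G)-\nu$ of its copies are not clean at stage $p$.

Faults and slips depend only on the uniform variables, so they are independent between tiles. A tile has a fault in stage $p$ with probability at most $TZ^{10}e^{-Z}\le Z^{-20}/2$. By Hoeffding's inequality, the average of $R$ independent indicators exceeds its mean by $a$ with probability at most $e^{-2Ra^2}$. Hence

$$\Pr(\mathcal E_p^c)\le e^{-R/(2Z^{40})}+ne^{-2R\nu^2}\le qe^{-R/q},\qquad q=2Z^{40}.$$

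Assume $\mathcal E_1,\dots,\mathcal E_P$. We show by induction that $\theta(p)$ is admissible and satisfies (7). Step 4 covers $p=1$.

A copy that is clean at stage 2 starts that stage with all spins $-1$ and follows the run, by (R1). A copy that is clean at stage $p\ge3$ starts stage $p-1$ with allowed labels on itself and its neighbors. By the induction hypothesis and (R1), it follows the deterministic rule with fields $h(p-1)$ and then $h(p)$. By (R2), it agrees with the run after every sweep of stage $p$.

In either case, at least half the copies agree with the run, and

$$|2\bar v_s-1-\bar\xi_s|\le\delta/G-2\nu$$

for every site. Step 2 shows that $\theta(p)$ is admissible. Comparing (9) with (5) bounds the error in (7) by $\delta-2G\nu+O(1/Z)\le\delta$. A union bound over $p$ finishes the proof. ∎

All these estimates remain valid if the gray levels and the entries of $\theta(0)$ are changed by at most $Z^{-20}$. They may therefore be taken rational, with $O(\log Z)$ bits each.

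## APPENDIX B: Proof of Theorem 1

**The oscillator.** In case (b) we use the path of Section 5. In case (a), $w_T$ may be close to 1, so we need sites that oppose the field even after the last sweep.

Define an *oscillator* in channel 1 with zero biases. Its *heavy* sites have sensitivity $1+\kappa$ and are

$$(1,1),\dots,(1,T);\quad(2,1);\quad(3,1),(3,2);\quad(4,1),(4,2);\quad(5,1),\dots,(5,K+2).$$

Its *light* sites have sensitivity $1-\kappa$ and are $(4,3),\dots,(4,K+2)$.

```
o o o . . . .
o . . . . . .
o o . . . . .
o o x x x x x
o o o o o o o
```
Figure 1: Heavy sites (o) and light sites (x) for $T=3$, with the last two rows shortened.

Let the field be $\varepsilon=\pm1$. Every local field is an integer plus or minus $\kappa$, so its modulus is at least $\kappa$. Changing the field by $\kappa/4$ leaves a margin of at least $\kappa/2$. A heavy site of degree 1, 2, 3 or 4 takes the value $\varepsilon$ exactly when at least 0, 1, 1 or 2 neighbors, respectively, have that value. A light site of degree 2 needs one such neighbor, and a light site of degree 3 needs two.

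*From any configuration, all heavy sites end the stage at $\varepsilon$.* By induction, $(1,T+1-t)$ equals $\varepsilon$ from sweep $t$ onward. In sweep $T$, each heavy site below the first row finds $\varepsilon$ above it or to its left. The only site of degree 4, namely $(4,2)$, finds it in both places.

*If all heavy sites start at $-\varepsilon$, the stage does not depend on the initial light spins.* In a sweep $t<T$, the only heavy site that flips is $(1,T+1-t)$. Indeed, $(4,2)$ has at most one neighbor equal to $\varepsilon$. Each light site then finds $-\varepsilon$ to its left and below, and takes the value $-\varepsilon$ before row 5 is visited. In sweep $T$, the remaining $K+8$ heavy sites flip. The light sites stay at $-\varepsilon$: when visited, $(4,3)$ has one neighbor equal to $\varepsilon$ and the others have none.

In such a stage $\sum c_s\bar\xi_s=\varepsilon E$, where $E$ does not depend on $\varepsilon$. Since $2w_T-1=1-20\kappa$ and $T+7\le\kappa K$,

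$$E\le(1+\kappa)\big[T-1+(K+8)(1-20\kappa)\big]-(1-\kappa)K\le1.1(T+7)-18\kappa K\le-16\kappa K.\tag{14}$$

The oscillator has $2K+T+7\le3K$ sites and total sensitivity at most $2.2K$.

Take $g_1=1/|E|$ and $h_1(2)=1$. Then $h_1(p)=(-1)^p$, and the two italicized statements give (R2). The run is $(\kappa/4,\kappa/2)$-robust, and $1\le G_1\le1/(5\kappa)$. With $G=1/(5\kappa)$ and $n_0=3K$, condition (6) becomes

$$e^{\beta\kappa/2}>9.6\,TK/\kappa^2,$$

which follows from (3).

**Part 1.** In both cases the lemma applies with $h_1(p+1)=(-1)^{p+1}$. Let $V_0$ and $V_1$ be the variances at which $\hat h_1$ equals $-0.9$ and $0.9$. Part 1 follows from (7).

**Part 2.** Fix $p\ge2$ and put $\varepsilon=(-1)^p$. Each copy that agrees with the run contains a site with $\varepsilon\bar\xi_s<0$. In case (a) take a light site, and in case (b) take $(1,1)$. The label maximizing $v_{k,s}(p)$ there corresponds to spin $-\varepsilon$.

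Now consider the exact posterior under $\theta(p-1)$. By (12), all outside neighbors of this copy have label 0, except with probability at most $4n_0e^{-Z}$. Conditionally on this event, (13) shows that the spins $\varepsilon\xi_s$ form a ferromagnetic Ising model. Its external fields contribute log-odds of at least $0.81\beta-O(1/Z)\ge0.8\beta$ at each site.

In a ferromagnetic Ising model with nonnegative external fields, every mean spin is nondecreasing in every coupling, by Griffiths' inequality [16]. Removing the couplings shows that $\xi_s=-\varepsilon$ has conditional probability at most $e^{-0.8\beta}$. Its posterior probability is therefore at most $e^{-0.8\beta}+4n_0e^{-Z}$. This is below $1/100$ for large $Z$, because $\beta\ge12$ in both cases. ∎

## APPENDIX C: Proofs of Theorem 2 and the Corollary

**The system.** Channel 1 serves as a clock. For each $i\le m$ and $\eta=\pm1$, introduce a channel $(i,\eta)$ with gain $1/10$, and put

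$$\chi_{i,\eta}=-(e_i+\eta d_i)/10.$$

For each $i$, each $l\in I_i$ and each $\eta$, form a separate four-site component, called a *link of phase $\eta$*. It consists of:

- a *reader* in channel $(l,\eta)$, with bias $-\eta/2-\chi_{l,\eta}$;
- a *writer* in channel $(i,-\eta)$, with bias 0, immediately to the right of the reader;
- two *clock sites* in channel 1, with sensitivity $1+\kappa$ and bias 0, immediately above and to the left of the reader.

Add one oscillator from Appendix B for each link. The system has $O(m)$ sites. Each new channel has between one and four sites, so its $G_j$ lies in $[0.1,0.4]$ and its field has modulus at most $0.4$. Also $|\chi_{i,\eta}|\le0.3$.

**The clock.** Suppose $h_1=\varepsilon=\pm1$. A clock site has local field $(1+\kappa)\varepsilon\pm1/2$, so it takes the value $\varepsilon$ in every sweep, before its reader is visited. By (14), one oscillator and two clock sites contribute $\varepsilon E'$ to the sum in (5), where

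$$E'=E+2(1+\kappa)\le-15\kappa K.$$

Their total sensitivity is at most $3K$. Choose $g_1$ to be the reciprocal of $|E'|$ times the number of links, that is, $g_1=1/(M|E'|)$ for $M$ links. Set $h_1(2)=1$. Then $h_1(p)=(-1)^p$ and $1\le G_1\le1/(5\kappa)$.

**The links.** A writer always copies its reader, with margin at least $0.5-0.4=0.1$. If the writer has spin $\xi$, the reader's local field is

$$h_{l,\eta}-\chi_{l,\eta}+\varepsilon-\frac\eta2+\frac\xi2.\tag{15}$$

If $\varepsilon=-\eta$, this has sign $-\eta$ and modulus at least $0.3$. The reader and writer then equal $-\eta$ after every sweep, whatever their initial values. We say that the link is *reset*.

Suppose instead that $\varepsilon=\eta$, and that $h_{l,\eta}-\chi_{l,\eta}$ has sign $\omega_l$ and modulus in $[0.1,0.3]$. Then (15) equals $h_{l,\eta}-\chi_{l,\eta}$ when $\xi=-\eta$. When $\xi=\eta$, it has sign $\eta$ and modulus at least $0.7$. A link that was reset therefore has reader and writer equal to $\omega_l$ after every sweep.

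Assume this holds for every $l$, and consider channel $(i,-\varepsilon)$. Its writers show the bits $\omega_l$, $l\in I_i$. Its $d_i$ readers belong to links being reset and have spin $\varepsilon$. By (5), its next field satisfies

$$h_{i,-\varepsilon}-\chi_{i,-\varepsilon}=\frac1{10}\Big(e_i+\sum_{l\in I_i}\omega_l\Big).$$

This has sign $F_i(\omega)$ and modulus in $[0.1,0.3]$.

Initialize $h_{i,1}(2)=(|I_i|\omega_i-d_i)/10$ and $h_{i,-1}(2)=0$. Then $h_{i,1}(2)-\chi_{i,1}$ has sign $\omega_i$ and modulus in $[0.1,0.3]$. The links of phase $+1$ start reset, since all spins are $-1$. By induction, for $\varepsilon=(-1)^p$,

$$\operatorname{sign}\big(h_{i,\varepsilon}(p)-\chi_{i,\varepsilon}\big)=\big(F^{p-2}(\omega)\big)_i\qquad(p\ge2).$$

**Robustness.** From any configuration, all local fields evaluated have modulus at least $\kappa$, because $\kappa\le0.1$. This gives (R1) with $(\delta,\lambda)=(\kappa/4,\kappa/2)$. Each link is reset in one of any two consecutive stages, so (R2) holds for links as well as oscillators.

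The lemma applies with the same $G$ and $n_0$ as in Appendix B. Let $j(i,p)$ be the class of channel $(i,(-1)^{p+1})$, and let $V(i,p)$ be the variance at which its $\hat h$ equals its $\chi$. Since $\delta<0.1$, equation (7) proves Theorem 2. ∎

**Proof of the Corollary.** Take a polynomial-space machine and an input. Modify the machine so that it stays in its halting configuration, with one bit recording acceptance. A Boolean circuit of polynomial size computes one step on configurations.

Remove negations by carrying each bit together with its complement [17]. Insert copy gates so that every fan-out is at most two and the circuit is layered, of depth $D$. Identifying the output layer with the input layer gives a network $F$ for which $F^D$ performs one machine step on that layer.

Acceptance is therefore one bit of $F^{P-1}(\omega)$, for a suitable $\omega$ and a number $P$ with polynomially many binary digits. Apply Theorem 2 with $R=\lceil q\log(3Pq)\rceil$ tiles. The failure probability is at most $1/3$, and the image has polynomial size. Its gray levels, the initial parameters and the threshold can be computed to the required precision in polynomial time, by the remark ending Appendix A. ∎
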